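# Phase Memory in Nearly Zero-Sum Rock-Paper-Scissors Games with Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which mutation rate lets a finite rock-paper-scissors population remember the phase of its oscillations longest. We study Mobilia's Moran process with $N$ individuals, where a win pays $1$ and a loss costs $1+\delta$. Memory is measured by the time $\tau$ at which the envelope of the stationary autocorrelation first falls to $1/e$. We assume $0\le\delta\le N^{-\eta}$ and consider mutation rates $\max(\delta^2/4,N^{-1+\eta})\le\mu\le1$, with $\eta>0$ fixed and arbitrarily small. As $N\to\infty$ we prove that: (a) on the stable side of the Hopf bifurcation, the longest memory is asymptotic to $K_a\sqrt N$; (b) on the limit-cycle side, it is asymptotic to $K_bN\delta^2$ if $N\delta^3\to\infty$, and is $O(\sqrt{N\delta})$ if $N\delta^3$ is bounded; (c) at the bifurcation, $\tau$ is only of order $\sqrt{N\delta}$. Both constants are explicit. Hence, below a sharp threshold $\delta=K_cN^{-1/4}$, a suitably tuned "phase-forgetting" quasi-cycle keeps its phase longer than every "phase-remembering" one in this range. At the threshold, the optimal mutation rate jumps across the bifurcation.

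## 1. Introduction

Cyclic dominance produces population oscillations in two ways. The deterministic dynamics may have a limit cycle, or demographic noise may keep exciting a damped oscillation around a stable fixed point (McKane and Newman, 2005). Following Nisbet and Gurney (1982), one speaks of *phase-remembering* and *phase-forgetting* quasi-cycles. The longer correlation time expected of the former is used to tell the two apart in data (Pineda-Krch et al., 2007).

Both occur in the rock-paper-scissors (RPS) game with mutations studied by Mobilia (2010), where a Hopf bifurcation separates them. In his linear theory, the peak of the power spectrum sharpens as the mutation rate is lowered and becomes a pole at the bifurcation. A finite population must nevertheless forget its phase eventually. We therefore ask how long the phase can be remembered, and on which side of the bifurcation it is remembered best.

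Later work has treated other mutation patterns (Toupo and Strogatz, 2015) and the effect of noise on the period (Yang et al., 2017). For zero-sum models, the slow diffusion of the amplitude was derived by Dobrinevski and Frey (2012) and established rigorously by Barré et al. (2022) and Foxall et al. (2022). These limit theorems average the phase out. Weak-noise theories describe phase diffusion on a fixed limit cycle (Gaspard, 2002; Boland et al., 2008). They do not apply uniformly near the bifurcation or near the boundary of the simplex, as an optimization over the mutation rate requires.

Here we carry out this optimization for nearly zero-sum games, in the parameter range (2) below. With $\delta$ the excess of a loss over a win, we prove that the fixed-point side wins when $\delta N^{1/4}$ is below an explicit constant, and that the limit-cycle side wins above it.

The underlying mechanism is known in physics: when frequency depends on amplitude, amplitude noise becomes phase noise. The line shapes in Theorems 2 and 3 are, respectively, that of Dykman and Krivoglaz (1971) and a version with harmonics of that of Anderson (1954) and Kubo (1954). Broadening near and above an oscillation threshold has been analysed by Gleeson and O'Doherty (2006) and Kim et al. (2008), and observed in spin-torque oscillators (Georges et al., 2009). Our contribution is to derive these line shapes from the individual-based process and to control all the regimes between them. This yields the optimal memory and the threshold, which we have not found in the literature.

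Section 2 defines the model and its memory. Section 3 puts the rate equations in a normal form that remains valid close to the boundary. Section 4 states the main theorem, treats quasi-cycles (Sec. 4.2) and limit cycles (Sec. 4.3), and compares them (Sec. 4.4). Section 5 discusses the results.

## 2. The Model and its Phase Memory

Three species $j\in\mathbb Z_3$ have densities $s_j$, with $\sum_js_j=1$. Their payoffs are $\pi_j=s_{j-1}-(1+\delta)s_{j+1}$, so Mobilia's parameter $\epsilon$ equals $1+\delta$. The mean payoff is $\bar\pi=-\delta Q$, where $Q=s_0s_1+s_1s_2+s_2s_0$. An individual of species $i$ is replaced by one of species $j\ne i$ at rate $NT^{i\to j}$, where

$$T^{i\to j}=s_i(f_js_j+\mu),\qquad f_j=1+\pi_j-\bar\pi. \tag{1}$$

Fix $\eta\in(0,1/10)$. We call the parameters *admissible* if

$$0\le\delta\le N^{-\eta},\qquad \max(\delta^2/4,\,N^{-1+\eta})\le\mu\le1. \tag{2}$$

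The rates (1) can be negative when $\mu$ is too small (Yang et al., 2017). Since $f_j\ge s_j-\delta s_{j+1}$, condition (2) gives $f_js_j+\mu>0$, so the chain is well defined and irreducible. The bound $N\mu\ge N^\eta$ excludes, among others, the rare-mutation regime in which the population waits in monomorphic states.

We always run the chain in its stationary state. With $\zeta=e^{2\pi i/3}$, define

$$z=s_0+\zeta s_1+\zeta^2s_2,\qquad G(t)=\frac{\mathbb E[z(t)\overline{z(0)}]}{\mathbb E|z|^2},\qquad \tau=\inf\{t\ge0:|G(t)|\le1/e\}.$$

By cyclic symmetry, $\operatorname{Re}G$ is the normalized autocorrelation of each density, and $|G|$ is its envelope. We call $\tau$ the *phase memory*.

Below, $\mathcal L$ is the generator and $\Delta f$ is the change of $f$ in one jump. We write $\Gamma(f)=\sum_{i\ne j}NT^{i\to j}|\Delta f|^2$. A dot denotes differentiation along the rate equations. Limits are taken along admissible sequences with $N\to\infty$. The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

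## 3. The Rate Equations

The drift of (1) is $\dot s_j=s_j(\pi_j-\bar\pi)+\mu(1-3s_j)$. Equivalently,

$$\dot z=(\lambda+i\omega_0)z+\Big(\frac\delta6-i\omega_0\Big)\bar z^2-\frac\delta3|z|^2z,\qquad \lambda=\frac\delta6-3\mu,\quad\omega_0=\frac{2+\delta}{2\sqrt3}. \tag{3}$$

The Hopf bifurcation is at $\mu_c=\delta/18$. We measure amplitude by $x=1-27s_0s_1s_2\in[0,1]$. Direct calculation gives

$$|z|^2=1-3Q,\qquad x=3|z|^2-2\operatorname{Re}z^3,\qquad \dot x=\delta(1-x)|z|^2-9\mu(x-|z|^2). \tag{4}$$

In particular, $|z|^2\le x\le5|z|^2$.

### 3.1 Zero-sum orbits

When $\delta=\mu=0$, the payoffs are $\pi_j^0=s_{j-1}-s_{j+1}$ and each level $x\in(0,1)$ is a periodic orbit. We write $\langle\cdot\rangle$ for the time average over it. Set

$$F(x)={}_2F_1(\tfrac13,\tfrac23;1;x),\qquad g=\frac{3x(1-x)F'}F,\qquad k=\frac F{3F'}-(1-x).$$

Functions of $x$ are also regarded as functions of $I$ through $x=1-e^{-I}$. Primes on $F$ and $k$ always mean $d/dx$.

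**Lemma 1.** *The orbit has angular frequency $\omega=1/(\sqrt3F)$, and $\langle|z|^2\rangle=x-g$. The expression for $\dot x$ in (4) has average $g(\delta k-9\mu)$. Moreover $k(0)=\frac12$, $k'(0)=-\frac13$, $k'<0$ on $[0,1)$, and*

$$g\asymp\frac x{1+I},\qquad k\asymp-\frac{dk}{dI}\asymp(1+I)e^{-I},\qquad-\frac{d\omega}{dI}\asymp(1+I)^{-2}. \tag{5}$$

*Proof.* The zero-sum flow in $(s_0,s_1)$ has Hamiltonian $h=s_0s_1s_2$. Its period $T$ therefore satisfies

$$\int h^nT\,dh=\iint h^n\,ds_0\,ds_1=\frac{n!^3}{(3n+2)!}.$$

Gauss's summation formula gives $\int_0^1(1-x)^nF\,dx=n!^2/[\Gamma(n+\frac43)\Gamma(n+\frac53)]$, where $\Gamma$ here is Euler's function. By the triplication formula, $T$ and $2\pi\sqrt3F$ have the same moments, so they coincide.

The field $(1-3s_0,1-3s_1)$ has divergence $-6$ and changes $h$ at rate $(x-|z|^2)/3$. The divergence theorem gives $F\langle x-|z|^2\rangle=\frac23\int_0^xF$. The hypergeometric equation $(x(1-x)F')'=\frac29F$ then yields both averages.

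It follows that $k=(1-x)\langle|z|^2\rangle/g>0$. The hypergeometric equation also gives

$$3x(1-x)k'=1-x-(1+2x)k-2k^2.$$

The values at $0$ follow from $F=1+\frac29x+\frac{10}{81}x^2+\cdots$. At a first zero of $k'$ we would have $k''\ge0$, whereas differentiating the last display gives $3x(1-x)k''=-1-2k<0$. Hence $k'<0$.

Near $x=1$ we have $F=A_1I+A_2$, with $A_1,A_2$ analytic in $x$ and $A_1(1)>0$. Together with the equation for $k$, this gives (5). ∎

Let $\theta$ be the angle that advances uniformly along each orbit and vanishes where $z>0$. Write $z=\sum_nz_ne^{in\theta}$ on the orbit, and put

$$p_n(x)=\frac{|z_n|^2}{x-g},\qquad\Psi_x(u,\theta)=\sum_np_n(x)\,e^{in\theta-n^2u}.$$

**Lemma 2.** *We have $z_n=0$ unless $n\equiv1\pmod3$, and then*

$$|z_n|=\frac3{2F\sinh(|n|y)},$$

*where $y=y(x)>0$ is determined by $\sum p_n=1$. Moreover, $|\Psi_x|\ge0.37>1/e$ for $0\le u\le0.4$, and $\partial_u\log|\Psi_x|\le-\frac12$ for $u\ge0.4$.*

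*Proof.* A third of a period multiplies $z$ by $\zeta$, which gives the restriction on $n$.

We have $\dot s_0^2=s_0^2(1-s_0)^2-4hs_0$, and this quartic has four distinct real roots. So $s_0(t)$ is elliptic with periods $T$ and $iT'$. It has two simple poles per cell, at $t_{1,2}+iT'/2$ with $t_{1,2}$ real, and their residues are $\pm1$. Integrating around a cell shows that its $n$th Fourier coefficient has modulus

$$\frac{\omega\,|\sin(n\omega(t_1-t_2)/2)|}{\sinh(|n|y)},\qquad y=\omega T'/2.$$

Since $3s_0=1+z+\bar z$, the third coefficient vanishes. The sine therefore has modulus $\sqrt3/2$ whenever $3\nmid n$, which proves the formula.

Consequently $p_n\le p_1/n^2$. As $\sum_{n\equiv1}n^{-2}=4\pi^2/27<1.463$, we get $p_1>0.68$. Write $\Psi_x=p_1e^{i\theta-u}(1+R)$. At least one of $\cos3\theta$ and $\cos6\theta$ is $\ge-\frac12$. Using this for the term $n=-2$ or $n=-5$ gives $\operatorname{Re}R\ge-0.45e^{-3u}$. Thus $|\Psi_x|\ge0.68(e^{-u}-0.45e^{-4u})\ge0.37$ on $[0,0.4]$.

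For $u\ge0.4$ we have $|1+R|\ge0.86$ and $|\partial_uR|\le\sum_{n\equiv1,\,n\ne1}e^{-(n^2-1)u}\le0.31$, which gives the last claim. ∎

Since $|\Psi_x|\le e^{-u}$, the equation

$$\min_\theta|\Psi_x(u,\theta)|=1/e$$

has a unique root $u_b(x)\in(0.4,1]$, and this root is continuous in $x$.

### 3.2 Normal form up to the boundary

In this subsection and in Sec. 4.1 we assume $\mu\le N^{-\eta}$. Put

$$I_0=-\log(27s_0s_1s_2),\qquad\rho_0=\delta+9\mu,\qquad I_N=\log(\rho_0/\mu)+\tfrac\eta2\log N,\qquad\rho(I)=\delta+\mu e^I.$$

For $I\le I_N+2$ we have $I=O(\log N)$ and $\rho=O(N^{-\eta/2})$.

For a function of $w\in\mathbb C$, with $I=|w|^2$, the notation $\widetilde O(\rho^j)$ means that it and each of its derivatives are bounded by $C(1+I)^C\rho^j$. Here $C$ may depend on the order of the derivative. For rotation-invariant functions, the same bounds then hold for derivatives in $I$.

**Lemma 3.** *Let $w_0=\sqrt{I_0}\,e^{i\theta}$. On $\{I_0\le I_N+1\}$ there is a smooth coordinate $w=w_0+\widetilde O(\rho)$, with $w=\sqrt3z+O(|z|^2)$ at the centre, in which*

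$$\dot w=\big(\tfrac12B(I)+i\Omega(I)\big)w+O(N^{-10}),\qquad I=|w|^2. \tag{6}$$

*Here $B$ and $\Omega-\omega$ are $\widetilde O(\rho)$, $\Omega(0)=\omega_0$, and*

$$B=\frac g{(1-x)I}\,b,\qquad b=\delta k-9\mu+E,\qquad E(0)=0,\quad|E|+\Big|\frac{dE}{dI}\Big|\le N^{-\eta/3}(\delta e^{-I}+\mu). \tag{7}$$

*The derivatives of the coordinate changes between $w$, $w_0$ and $v=(\log\frac{s_1}{s_0},\log\frac{s_2}{s_0})$ grow at most polynomially in $I$.*

Note that $b(0)=3\lambda$. The prefactor of $b$ in (7) is $\asymp e^I(1+I)^{-2}$ and equals $\frac23$ at $I=0$.

*Proof.* We first check that $w_0$ is smooth at the centre. The zero-sum flow for time $\phi/\omega$ defines a smooth circle action $R_\phi$. The function

$$\xi=\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\,z\circ R_\phi\,d\phi=z_1e^{i\theta}$$

is smooth and equals $z+O(|z|^2)$. The coefficient $z_1$ is real, because $z\mapsto\bar z$ reverses time. Now $I_0=3|\xi|^2+\cdots$ is a smooth rotation-invariant function of $\xi$. Hence $w_0=\xi\sqrt{I_0/|\xi|^2}$ is smooth.

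Next consider large $I_0$. In the variables $v$, the zero-sum field is $(1-3s_2,3s_1-1)$. It is bounded, has Hamiltonian $I_0$, and all its derivatives are $O(Q)$. The integral $\int_0^TQ\,dt=T(1-x+g)/3$ is bounded. By Gronwall's inequality, all derivatives of the flow map are therefore uniformly bounded over one period.

For $I_0\ge1$, both $T$ and the point $v$ with $\theta=0$ have bounded derivatives in $I_0$. So the derivatives of $(I_0,\theta)\mapsto v$ grow polynomially. Its Jacobian has modulus $1/\omega\ge\sqrt3$, so the same holds for its inverse.

In the variables $v$, the terms containing $\delta$ and $\mu$, and all their derivatives, are $O(\delta+\mu\sum_j1/s_j)$. Thus the full field in the coordinate $w_0$ is $\omega\mathsf R+\widetilde O(\rho)$, where $\mathsf R$ generates rotations.

We now average. Suppose that the part of the field with zero mean under rotations is $\mathsf Z=\widetilde O(\rho^j)$. Define

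$$\mathcal S\mathsf Z=\frac1{2\pi}\int_0^{2\pi}\phi\,R_\phi^*\mathsf Z\,d\phi,\qquad\mathsf Y_1=\omega^{-1}\mathcal S\mathsf Z,\qquad\mathsf Y=\mathsf Y_1+\omega^{-1}\mathcal S\big((\mathsf Y_1\omega)\mathsf R\big).$$

Then $[\omega\mathsf R,\mathsf Y]=\mathsf Z$ and $\mathsf Y=\widetilde O(\rho^j)$. The change $w\mapsto w-\mathsf Y(w)$ removes $\mathsf Z$ and creates only terms $\widetilde O(\rho^{j+1})$. A fixed number of steps, each shrinking the domain slightly, gives (6).

All these fields commute with multiplication by $\zeta$, so those of zero mean vanish to second order at the origin. The linear part $\lambda+i\omega_0$ is therefore unchanged. By Lemma 1, $IB=g(\delta k-9\mu)/(1-x)+I\widetilde O(\rho^2)$. Hence $E(0)=0$ and $E=\widetilde O(\rho^2e^{-I})$, which gives (7). ∎

## 4. The Stochastic Dynamics

We first state the answer to our question. Let $\alpha=2/(3\sqrt3)$. For $\gamma>0$ define

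$$\Phi_\gamma(u)=e^{\gamma u}\Big(\cosh\kappa u+\frac{\gamma+i/\gamma}\kappa\sinh\kappa u\Big)^{-2},\qquad\kappa^2=\gamma^2+2i.$$

We show in Sec. 4.2 that $\partial_u\log|\Phi_\gamma|\le-\gamma$. Let $u_a(\gamma)$ be the root of $|\Phi_\gamma(u)|=1/e$, and set

$$J(x)=\frac{xF^3k'^2}{F'},\qquad K_a=\frac1{\sqrt\alpha}\max_{\gamma>0}u_a(\gamma),\qquad K_b=\max_{0<x<1}u_b(x)J(x),\qquad K_c=\sqrt{K_a/K_b}.$$

Both maxima are attained, because the functions are continuous and vanish at the endpoints. Indeed, $u_a\le1/\gamma$, and $\Phi_\gamma(u)\to0$ as $\gamma\to0$ for each $u>0$. Also $J\asymp x(1-x)(1+I)^5$.

**Theorem 1.** *Let $0\le\delta=\delta_N\le N^{-\eta}$. Let $\tau_a$ and $\tau_b$ be the suprema of $\tau$ over admissible $\mu\ge\mu_c$ and admissible $\mu<\mu_c$, respectively, with $\sup\emptyset=0$.*

1. *$\tau_a\sim K_a\sqrt N$.*
2. *If $N\delta^3\to\infty$, then $\tau_b\sim K_bN\delta^2$. If $N\delta^3$ is bounded, then $\tau_b=O(\sqrt{N\delta})$.*

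*Consequently,*

$$\sup_{\mu\ \mathrm{admissible}}\tau\ \sim\ \max\{K_a\sqrt N,\ K_bN\delta^2\}. \tag{8}$$

*Let $\mu_N$ be admissible rates whose memory is asymptotic to (8). If $\limsup\delta N^{1/4}<K_c$, then $\mu_N-\mu_c\asymp N^{-1/2}$ for large $N$. If $\liminf\delta N^{1/4}>K_c$, then $\mu_N/\mu_c$ eventually stays in a compact subset of $(0,1)$.*

Numerical evaluation of the formulas gives $K_a\approx1.15$, reached near $\mu=\mu_c+0.19/\sqrt N$, and $K_b\approx0.70$, reached near $\mu=0.11\mu_c$. Thus $K_c\approx1.3$. These approximate values are not used in the proofs.

We use two standard limit theorems.

- **Diffusion approximation** (Ethier and Kurtz, 1986, Theorem 7.4.1). Suppose that the drifts and covariance rates of a sequence of jump processes converge locally uniformly to continuous coefficients whose martingale problem is well posed. If the jump sizes vanish locally uniformly and the initial laws converge, then the processes converge in law to the corresponding diffusion.
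- **Martingale central limit theorem** (Jacod and Shiryaev, 2003, Sec. VIII.3). Suppose that martingales start at zero, their jumps tend uniformly to zero, and their terminal predictable quadratic variations converge in probability to a constant. Then their terminal values converge to the centred Gaussian law with that variance.

### 4.1 Distance from the boundary

Assume $\mu\le N^{-\eta}$. We show that the population stays where the normal form is valid, namely in $\mathcal D=\{I_0\le I_N\}$.

**Lemma 4.** *For every $m$, $\mathbb P(\mathcal D^c)=O(N^{-m})$.*

*Proof.* Put $\tilde s_j=s_j+\mu/2$, $\tilde h=\prod_j\tilde s_j$ and $H=\mu\sum_j1/\tilde s_j$. Then $Q+\mu\le H\tilde h/\mu$. With $\varphi_j=f_j-1-3\mu=\pi_j^0+O(\rho_0)$, we have

$$\frac d{dt}\log\tilde s_j=\varphi_j+\Big(1-\frac{\varphi_j}2\Big)\frac\mu{\tilde s_j},\qquad\text{so}\qquad\frac d{dt}\log\tilde h\ge-\rho_0+\frac H3.$$

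Let $U=\sum_j\pi_j^0\log\tilde s_j$. Since $\sum_j(\pi_j^0)^2=2-6Q$ and $|\dot\pi_j^0|\le C(Q+\mu)$,

$$\dot U\ge1-CH-C(Q+\mu)\log N.$$

Set $W=-\log\tilde h-2\rho_0U$ and $h_1=c\mu/(\rho_0\log N)$, with $c$ small. Then $\dot W\le-\rho_0-H/4$ wherever $\tilde h\le h_1$. Everywhere, $\dot W\le C$ and $|W+\log\tilde h|\le1$.

We have $T^{i\to j}\le C\tilde s_i\tilde s_j$. Along the jump $i\to j$, the second derivative of $e^{mW}$ is $O(e^{mW}(\tilde s_i^{-2}+\tilde s_j^{-2}))$. Taylor's formula gives

$$\mathcal Le^{mW}=e^{mW}\Big(m\dot W+O\Big(\frac H{N\mu}\Big)\Big)\le-\rho_0e^{mW}+C_mh_1^{-m}.$$

Stationarity implies $\mathbb E\tilde h^{-m}\le C_mNh_1^{-m}$. On $\mathcal D^c$ we have $\tilde h\le h_1N^{-\eta/4}$. Markov's inequality, with $m$ arbitrary, finishes the proof. ∎

In particular, $\mathbb E[\mathcal Lf;\mathcal D]=O(N^{-m})$ for every function $f$ of $w$ bounded by a power of $N$. From now on, expectations of such functions are taken on $\mathcal D$, and these errors are omitted.

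On $\mathcal D$ we have $s_j\ge ce^{-I}\gg\mu$. The jump $i\to j$ has rate $O(Ns_is_j)$ and changes $v$ by $O((s_i^{-1}+s_j^{-1})/N)$. Lemma 3 and Taylor's formula give

$$|\Delta w|+\Gamma(w)+\big|\mathcal Lw-(\tfrac12B+i\Omega)w\big|\le C(1+I)^Ce^I/N. \tag{9}$$

It follows that

$$|\mathcal LI-IB-\Gamma(w)|\le C\sqrt I(1+I)^Ce^I/N,\qquad\Gamma(I)\le C\big(I+\max|\Delta w|^2\big)\Gamma(w). \tag{10}$$

As $I\to0$ and $N\to\infty$, we have $T^{i\to j}\to\frac19$ and $N\Delta w\to\sqrt3(\zeta^j-\zeta^i)$. Hence

$$N\Gamma(w)\to6,\qquad N^2\sum_{i\ne j}T^{i\to j}(\Delta w)^2\to0. \tag{11}$$

### 4.2 Quasi-cycles and the sharpest resonance

Weaker damping lengthens the memory of a linear oscillator. Here it also widens the range of amplitudes, and therefore of frequencies. The two effects balance when $|\lambda|\asymp N^{-1/2}$.

**Theorem 2.** *Consider an admissible sequence with $\lambda\le K\sqrt{\delta/N}$ for some constant $K$, and put $\nu=|\lambda|+\sqrt{\delta/N}$. Then*

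$$\tau\asymp\min(1/\nu,\,N\nu).$$

*In particular, $\tau\asymp\sqrt{N\delta}$ at the bifurcation. If $-\lambda\sqrt{N/\alpha}\to\gamma\in(0,\infty)$, then, locally uniformly in $u\ge0$,*

$$e^{-i\omega_0t}G(t)\to\Phi_\gamma(u)\quad\text{at }t=u\sqrt{N/\alpha},$$

*and $\tau\sim u_a(\gamma)\sqrt{N/\alpha}$.*

*Proof.* It suffices to prove the assertions along a further subsequence of any given subsequence.

*Step 1: high mutation rates.* Suppose $\mu\ge N^{-\eta}$, so that $\delta\le\mu$. By (4), $x-|z|^2\ge|z|^2(1-|z|^2)$, and therefore $\dot x\le-8\mu|z|^2(1-|z|^2)$. The selection part of $d|z|^2/dt$ is both $O(|z|^2)$ and $O(Q)$. Thus

$$\frac d{dt}|z|^2\le-6\mu|z|^2+C_0|z|^2(1-|z|^2).$$

The function $U=x+8\mu|z|^2/C_0$ satisfies $U\asymp|z|^2$ and

$$\mathcal LU^2\le-c\mu^2U^2+C(U+N^{-2})/N.$$

Hence $\mathbb E|z|^4\le C(N\mu^2)^{-2}$. Also $\mathcal L|z|^2\ge c/N-C|z|^2$, so $\mathbb E|z|^2\ge c/N$. Since $\mathcal Lz=\dot z$, equation (3) and Hölder's inequality give

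$$|G'-(\lambda+i\omega_0)G|\le CN^{-1/2}\mu^{-3}.$$

As $\lambda\le-2\mu$, we get $|G(t)-e^{(\lambda+i\omega_0)t}|\le CN^{-1/2}\mu^{-4}\to0$. Thus $\tau\sim1/|\lambda|$, as required.

*Step 2: the stationary amplitude.* Now suppose $\mu\le N^{-\eta}$, and set $\sigma=1/(N\nu)$. Since $3\mu\le|\lambda|+\delta/6$, we have $\sigma\le N^{-\eta/2}$. By (5) and (7), uniformly in $I$,

$$b=(3+o(1))\lambda-(1+o(1))\,\delta\,(\tfrac12-k),\qquad\tfrac12-k\asymp\min(I,1).$$

Therefore $b\le-c\nu$ for $I\ge C\sigma$, and $b\le-c\mu$ for $I\ge1$. On $I\ge1$ the drift dominates the noise terms in (10), because $N\mu\ge N^\eta$ and $I=O(\log N)$. We obtain $\mathcal LI^2\le-c\nu I^2+C\nu\sigma^2$. So $Y=I/(3\sigma)$ has a bounded second moment.

Pass to a subsequence on which $\lambda/\nu\to\ell$, $\delta/(N\nu^2)\to d$, and $w/\sqrt{3\sigma}$ converges in law. Either $d>0$, or $d=0$ and $\ell=-1$. For $\phi$ smooth and eventually constant, (9)–(11) give the uniform convergence

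$$\nu^{-1}\mathcal L\phi(Y)\to2(Y\phi')'+2Y(\ell-dY/3)\phi'.$$

The right-hand side has mean zero under the limit law. Test functions with $\phi'$ supported in $(0,\infty)$ show that this law has a density proportional to $e^{\ell Y-dY^2/6}$ there. A test function with $\phi'(0)\ne0$ then excludes an atom at zero.

*Step 3: the rotating frame.* Put $t_N=1/(\nu+\sigma)$, and assume $\nu t_N\to p\in[0,1]$. Near zero, $\Omega(I)=\omega_0-(\alpha/3+o(1))I$. By (9), (11) and the diffusion approximation, the process $e^{-i\omega_0t_Nu}w(t_Nu)/\sqrt{3\sigma}$ converges to the solution of

$$dZ=\big[p(\ell-\tfrac d3|Z|^2)-i\beta|Z|^2\big]Z\,du+\sqrt{2p}\,d\mathcal W,\qquad\beta=(1-p)\alpha. \tag{12}$$

Here $\mathcal W$ is complex Brownian motion with $\mathbb E|\mathcal W_u|^2=u$. The drift error in (9) contributes $O(t_N/(N\sqrt\sigma))=O(\sqrt\sigma)$ on this scale. Equation (12) has locally Lipschitz coefficients and does not explode, so it is well posed.

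Step 2 supplies uniform integrability. Thus, locally uniformly,

$$e^{-i\omega_0t_Nu}G(t_Nu)\to\mathbb E[Z_u\bar Z_0]/\mathbb E|Z_0|^2.$$

If $p=0$, this limit is $\mathbb E[Ye^{-i\alpha Yu}]/\mathbb EY$. It is continuous, equals $1$ at zero, and tends to zero by the Riemann–Lebesgue lemma. Hence $\tau\asymp t_N$.

*Step 4: the Dykman–Krivoglaz formula.* If $p>0$, then $N\nu^2\ge c$, so $d=0$ and $\ell=-1$. Let $\chi$ solve

$$\chi''=(p^2+2ip\beta)\chi,\qquad\chi(0)=1,\quad\chi'(0)=p.$$

For any solution of this differential equation, $P=\operatorname{Re}(\chi'/\chi)$ satisfies $P'\ge p^2-P^2$. Hence $P(0)=p$ implies that $P\ge p$ and that the solution never vanishes.

Put $q=(\chi'/(p\chi)-1)/2$, so that $\operatorname{Re}q\ge0$. Substitution in the backward equation of (12), together with Itô's formula, shows that

$$\mathbb E[Z_u\mid Z_0]=Z_0\,e^{pu}\chi(u)^{-2}e^{-q(u)|Z_0|^2}.$$

Now $|Z_0|^2$ is exponential with mean one. Therefore $\mathbb E[Z_u\bar Z_0]=e^{pu}\psi^{-2}$, where $\psi=(\chi+\chi'/p)/2$. This function solves the same differential equation, with $\psi(0)=1$ and $\psi'(0)=p+i\beta$.

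So the logarithm of the envelope has derivative at most $-p$, and $\tau/t_N$ converges to its unique crossing time. When $-\lambda\sqrt{N/\alpha}\to\gamma$, taking $\sqrt{N/\alpha}$ as the unit of time replaces $(p,\beta)$ by $(\gamma,1/\gamma)$. This gives $\Phi_\gamma$. ∎

### 4.3 Limit cycles and phase diffusion

Beyond the bifurcation, the population concentrates near one orbit. The attraction to that orbit is weak, so each amplitude fluctuation lasts long enough to shift the phase substantially.

**Theorem 3.** *Consider an admissible sequence with $\lambda\sqrt{N/\delta}\to+\infty$. Let $x$ solve $k(x)=9\mu/\delta$, and now put*

$$\nu=\delta g|k'|,\qquad D=\frac1{N\delta^2J(x)},\qquad V(t)=D\Big(t-\frac{1-e^{-\nu t}}\nu\Big),\qquad t_N=\frac1D+\frac1{\sqrt{D\nu}}.$$

*There is $\Omega_*\sim\omega(x)$ such that, for each fixed $K$,*

$$G(t)=\Psi_x\big(V(t),\Omega_*t\big)+o(1)\quad\text{uniformly for }0\le t\le Kt_N. \tag{13}$$

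*Moreover $\tau\asymp t_N$, and $\tau\sim u_b(x)/D$ if $\nu/D\to\infty$.*

The orbit $x$ may depend on $N$, and may approach the centre or the boundary.

*Proof.*

*Step 1: scales.* Put $I_1=-\log(1-x)$ and $r=\min(I_1,1)$. By (5), $r\asymp\lambda/\delta$ and $\mu\asymp\delta(1+I_1)e^{-I_1}$. By (7),

$$\frac{db}{dI}=(1+o(1))\,\delta\frac{dk}{dI}\quad\text{on }[0,I_1+2].$$

Also by (7), $b$ has a unique zero $I_*=I_1+O(N^{-\eta/3}r)$, and $b\le-c\mu$ for $I\ge I_*+1$.

Set $\Omega_*=\Omega(I_*)$ and $S=-\Omega'(I_*)$. Within the proof, replace $\nu$ by $-I_*B'(I_*)$. Define $\sigma$ by

$$2\nu\sigma^2=\frac{18g}{N(1-x)}\quad\text{evaluated at }I_*,$$

and replace $D$ by $S^2\sigma^2/\nu$. Since $S\sim(1-x)F'/(\sqrt3F^2)$, both replacements are by factors $1+o(1)$. They do not affect (13), because $V(t)\asymp\min(Dt,D\nu t^2)$ is bounded for $t\le Kt_N$.

Write $\lesssim$ for an inequality up to a factor $C(1+I_*)^C$, and $\approx$ when it holds in both directions. Then

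$$\sigma^2\asymp\frac1{N\mu},\qquad\nu\approx\delta r,\qquad S\approx\Omega_*\approx1,\qquad\frac{e^{I_*}}N\approx\delta\sigma^2,\qquad\frac{t_N\sigma^2}r\approx\frac\sigma r+\delta. \tag{14}$$

Any quantity $\lesssim(\sigma/r+\delta)^{1/2}$ tends to zero. Indeed, if $I_1\le1$, then $\sigma^2/r^2\asymp\delta/(N\lambda^2)\to0$. If $I_1\ge1$, then $\sigma/r+\delta=O(N^{-\eta/2})$ while $I_*=O(\log N)$.

*Step 2: concentration.* Let $X=I-I_*$. We claim that

$$\mathbb EX^2\lesssim\sigma^2. \tag{15}$$

By Step 1, the drift of $X^2$ satisfies $\delta IX^2\lesssim-2XIB$ throughout $\mathcal D$. For $X\ge1$, this drift dominates the noise terms in (10), since $N\mu\ge N^\eta$. For $X\le1$, the noise terms are $\lesssim\delta\sigma^2(r+I)$, and the drift absorbs them wherever $I\ge2I_*$. Stationarity therefore gives $\mathbb E[IX^2]\lesssim r\sigma^2$.

It remains to bound the mass near the unstable centre. For a small constant $c_0$ and $I\le c_0r$, equations (10) and (11) give

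$$\mathcal LI\ge c\lambda I+c/N,\qquad\Gamma(I)\le C(I+N^{-2})/N.$$

Let $I_c=C_1/(N\lambda)=o(r)$, with $C_1$ large. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we obtain $\mathcal L\log(I+I_c)\ge c\lambda$ in this region.

Multiply $\log((I+I_c)/r)$ by a smooth cutoff in $I/r$ that equals one below $c_0/2$ and zero above $c_0$. The generator applied to this product is at least $c\lambda$ for $I\le c_0r/4$. It is $O(\lambda)$ for $c_0r/4\le I\le2c_0r$, and zero elsewhere. Hence

$$\mathbb P(I\le c_0r/4)\le C\,\mathbb P(c_0r/4\le I\le2c_0r)\lesssim\sigma^2/r^2.$$

This proves (15).

*Step 3: confinement.* Take a smooth function of $X/r$ that vanishes for $|X|\le r/8$, equals one for $|X|\ge r/4$, and is monotone on each side. The drift $IB$ does not increase it. By (10), the generator applied to it is bounded above by a quantity $\lesssim\delta\sigma^2/r$. Optional stopping and (15) show that the probability of being outside the shell $|X|<r/4$ at some time in an interval of length $L$ is

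$$\lesssim\sigma^2/r^2+L\delta\sigma^2/r.$$

Put $t_0=r/(\sigma\nu)$. By (14), the process stays in the shell throughout $[-t_0,(K+1)t_N]$ with probability tending to one. In Steps 4 and 5, all integrals are stopped at the first exit.

*Step 4: the phase as a martingale.* From now on $\theta=\arg w$, lifted to the real line. In the shell, (9) and (10) give

$$dX=(-\nu X+E_1)\,dt+dM,\qquad d\theta=(\Omega_*-SX+E_2)\,dt+dM',$$

where $M,M'$ are martingales and

$$|E_1|\lesssim\delta(X^2+\sigma^2),\qquad|E_2|\lesssim X^2+\delta\sigma^2/r,\qquad\Gamma(\theta)\lesssim\delta\sigma^2/r.$$

Fix any sequence $t\le Kt_N$, and define

$$\phi(t')=\int_{\max(t',0)}^te^{-\nu(u-t')}\,du,\qquad t'\le t.$$

This function is unimodal, with its maximum at $0$. It satisfies $S\sigma\phi(0)\le C_K$ and

$$\int_{-\infty}^t\phi=\frac t\nu,\qquad\int_{-\infty}^t\phi^2=\frac{\nu t-1+e^{-\nu t}}{\nu^3},\qquad\phi(0)^2\le3\nu\int_{-t_0}^t\phi^2. \tag{16}$$

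Solving the equation for $X$ from time $-t_0$ gives

$$\int_0^tX\,du=\phi(-t_0)X(-t_0)+\int_{-t_0}^t\phi\,(dM+E_1\,dt').$$

The first term has mean modulus $\lesssim e^{-r/\sigma}$. By (15), the contributions of $E_1$ and $E_2$ to the phase have mean modulus $\lesssim t\sigma^2/r$. The increment of $M'$ has variance $\lesssim t\sigma^2/r$. All these tend to zero, so

$$\theta(t)-\theta(0)-\Omega_*t=-S\int_{-t_0}^t\phi\,dM+o_{\mathbb P}(1). \tag{17}$$

The jumps of the martingale in (17) are $\lesssim\delta\sigma$.

*Step 5: its variance.* Consider

$$A=\sum_{i\ne j}(1+\pi_j^0)\,s_is_j\,(s_i^{-1}-s_j^{-1})^2.$$

The part containing $\pi^0$ is odd under exchange of two species, so its orbit average vanishes. The remainder equals $18(x-|z|^2)/(1-x)$. Hence $\langle A\rangle=18g/(1-x)$.

In the shell, $T^{i\to j}=s_is_j(1+\pi_j^0+O(\rho))$ with $\rho\lesssim\delta$. Moreover,

$$|s_i^{-1}-s_j^{-1}|\le C\sqrt r\,(s_i^{-1}+s_j^{-1}),\qquad|N\Delta I-(s_i^{-1}-s_j^{-1})|\lesssim\delta\sqrt r\,(s_i^{-1}+s_j^{-1}).$$

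Freezing $A$ on the orbit $I_*$ therefore gives

$$\Gamma(I)=2\nu\sigma^2\big(a(\theta)+E_3\big),\qquad|E_3|\lesssim|X|/r+\delta,$$

where $a$ is periodic, has mean one, and has $C^2$ norm $\lesssim1$.

Choose a periodic $\Xi$ of mean zero with $\Omega_*\Xi'=a-1$. Then $|\mathcal L\Xi-(a-1)|\lesssim|X|+\delta$ and $\Gamma(\Xi)\lesssim1$. Integrate $\phi^2\,d\Xi$ by parts, using unimodality, and apply the martingale isometry. This gives

$$\mathbb E\Big|\int\phi^2(a(\theta)-1)\,dt'\Big|\lesssim\phi(0)^2+\phi(0)\Big(\int\phi^2\Big)^{1/2}+(\sigma+\delta)\int\phi^2.$$

By (16), the left-hand side is $o(\int\phi^2)$. The predictable quadratic variation in (17) is thus

$$2\nu\sigma^2S^2\int\phi^2+o_{\mathbb P}(1)=2V(t)+o_{\mathbb P}(1).$$

Apply the martingale central limit theorem along subsequences on which $V(t)$ converges. For each fixed $n$, it gives

$$\mathbb Ee^{in(\theta(t)-\theta(0))}=e^{in\Omega_*t-n^2V(t)}+o(1). \tag{18}$$

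*Step 6: the autocorrelation.* Let $\hat z(\theta)=\sum_nz_n(x)e^{in\theta}$. Then $|\hat z|\asymp\sqrt r$ and $|\hat z'|\lesssim\sqrt r$. Lemma 3 and (15) give $\mathbb E|z-\hat z(\theta)|^2=o(r)$.

Over one period $2\pi/\Omega_*$, the phase deviates from uniform rotation by an amount whose mean is $\lesssim\sigma/r$. By stationarity, we may average $\mathbb E[z(t+u)\overline{z(u)}]$ over one period in $u$. This removes the cross terms and leaves

$$\mathbb E[z(t)\overline{z(0)}]=\sum_n|z_n|^2\,\mathbb Ee^{in(\theta(t)-\theta(0))}+o(r).$$

Since $p_n\le n^{-2}$, equation (18) proves (13).

Finally, $V$ changes by $o(1)$ during one period, while $\Omega_*t$ visits every angle. The uniform bounds in Lemma 2 therefore give $V(\tau)=u_b(x)+o(1)$. Both assertions about $\tau$ follow. ∎

### 4.4 The optimal mutation rate

*Proof of Theorem 1.* Take any admissible sequence of mutation rates, and pass to subsequences as needed.

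Suppose $\mu\ge\mu_c$. If $|\lambda|\sqrt N$ tends to $0$ or $\infty$, Theorem 2 gives $\tau=o(\sqrt N)$, because $\delta\to0$. Otherwise $\tau/\sqrt N\to u_a(\gamma)/\sqrt\alpha$ for some $\gamma>0$. Every $\gamma>0$ is realized by the admissible rate $\mu=\mu_c+\frac\gamma3\sqrt{\alpha/N}$. This proves part 1.

Suppose $\mu<\mu_c$. If $\lambda\sqrt{N/\delta}$ is bounded, Theorem 2 gives $\tau=O(\sqrt{N\delta})$. Otherwise Theorem 3 applies, and by (5),

$$\frac1{D\nu}\asymp N\delta\,(1+I_1)^5e^{-I_1}\le CN\delta.$$

If $\nu/D$ is bounded, this again gives $\tau=O(\sqrt{N\delta})$. If $\nu/D\to\infty$, then $\tau\sim u_b(x)J(x)N\delta^2\le K_bN\delta^2$. Since $N\delta^2/\sqrt{N\delta}=\sqrt{N\delta^3}$, both upper bounds in part 2 follow.

For the lower bound, suppose $N\delta^3\to\infty$. Fix a maximizer $x$ of $u_bJ$ and take $\mu=\delta k(x)/9$. This rate is admissible for large $N$ and satisfies the hypothesis of Theorem 3, with $\nu/D\asymp N\delta^3$. Hence $\tau\sim K_bN\delta^2$.

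Equation (8) follows because $\sqrt{N\delta}=o(\sqrt N)$. Away from the threshold, an asymptotically optimal sequence must eventually lie on the winning side. Its parameter $\gamma$ or $x$ can accumulate only at maximizers of $u_a$ or $u_bJ$. These form compact subsets of $(0,\infty)$ and $(0,1)$, respectively. Since $\mu/\mu_c=2k(x)$ on the limit-cycle side, the last assertions follow. ∎

## 5. Summary and Conclusion

We have determined the longest phase memory of the RPS Moran process in the nearly zero-sum range (2). As the mutation rate is lowered, the memory first grows like $1/|\lambda|$, as the linear theory predicts. It reaches $K_a\sqrt N$ at a distance of order $N^{-1/2}$ from the Hopf point, and then *decreases*. At the bifurcation, where the linear spectrum has a pole, the memory is shorter than this maximum by a factor of order $\sqrt\delta$. When $N\delta^3\to\infty$, it rises again on the limit-cycle side, to $K_bN\delta^2$.

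The two maxima exchange roles at $\delta=K_cN^{-1/4}$. Below this threshold, the best clock is an oscillation of amplitude of order $N^{-1/4}$ sustained entirely by demographic noise. Above it, the best clock is a macroscopic cycle. In nearly zero-sum populations, a longer correlation time is therefore not by itself evidence of a limit cycle.

We have not treated fixed $\delta>0$, negative $\delta$, or mutation rates outside (2). We have also not proved that the maximizers defining $K_a$ and $K_b$ are unique, which Theorem 1 does not require. It would be interesting to know how migration between several populations shifts the threshold.
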